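# FRACTIONAL RATES ARE EXCEPTIONAL: INFORMATION COMPOSITION FOR GENERIC AND RANDOM SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the views of a finite source are encoded one at a time, the joint information loss can scale as the power $1-2^{-d}$ of the local loss, where $d$ is the failure depth. We ask how many source laws have each of these rates. For every support and every choice of deterministic encoders, the laws of finite depth $d$ form a set of codimension at least $d$. Two views attain this bound for every $d\ge1$, and the smallest support carrying depth $d$ has exactly $2d+2$ atoms. Almost every law therefore has either a linear bound or no vanishing bound. A polynomial-time test that ignores the masses decides which. In the linear case, the best coefficient for a random source exceeds $t$ with probability $O(t^{-1/2})$, up to logarithms. The exponent $1/2$ is optimal and does not deteriorate with the support size or the number of views.

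## 1 INTRODUCTION

Consider a predictor that receives separately compressed observations. Anonymous (2026) determined how its joint information loss is controlled by the losses of the individual encoders. For a fixed source, the sharp exponent is one of $1/2,3/4,7/8,\dots,1$, unless zero local loss already permits positive joint loss. The failure depth $d$ selects the case.

The examples behind this hierarchy use balanced masses. It is not evident whether the balance is necessary. Depth is defined through faces of a cone, and faces often survive perturbation. Even if one coincidence among the masses is needed, a well-chosen design might reuse it at every level. We ask how many independent coincidences depth $d$ requires.

The answer is $d$. Each edge of a shortest failed chain forces a new normal direction to the set of laws with that depth. In particular, no fractional rate holds on an open set of laws.

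This leaves a quantitative question. A generic linear bound says little if its coefficient is usually enormous, and the coefficient does diverge near the exceptional laws. The determinants involved can have high degree. We show that their degree does not affect the tail exponent. Whenever exact composition holds generically, the best linear coefficient of a random source has every moment of order below $1/2$. The moment of order $1/2$ can be infinite with two views and seven atoms.

## 2 RELATED WORK AND COMPARISON

The model, the depth, and its identification with the sharp exponent are due to Anonymous (2026). That paper realizes depth $d$ on $4d$ atoms. It also finds a curve of laws along which the depth takes the values $\infty,2,1$. It does not address the size of the depth classes or the distribution of the constants. We reuse its two-view designs with variable masses.

Singularity degree governs Hölder error bounds in conic optimization (Sturm, 2000), and generic conic data are nondegenerate (Dür et al., 2017). Those genericity results vary the data freely. Here a single mass vector determines every constraint. A structured analogue is the theorem of Gortler & Thurston (2014) that generic universally rigid frameworks have singularity degree at most one; see also Wang & Wolkowicz (2022). Our bound concerns a different invariant and covers every codimension. Reading a linear dependence as a normal vector is a familiar step in rigidity theory (Connelly, 2005).

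The local constraints are fixed subspaces cut by one hyperplane. Lovász (1977) found the dimension of their span for a generic hyperplane. Frank & Tardos (1988) and Raz & Wigderson (2019) compute it in polynomial time. Our mass-free test is an application of these results. They do not describe special or nearly special hyperplanes, which are the subject of Theorems 1 and 4.

Standard smoothed bounds for condition numbers assume independent entries (Sankar et al., 2006). The inequality of Carbery & Wright (2001) applies to our determinants, but gives small-ball exponent $1/k$ in degree $k$. Exponent one, up to logarithms, is familiar for multi-affine polynomials in independent variables; see Abakumov et al. (2026) for recent work. Our variables are overlapping conditional probabilities and are dependent. We replace independence by the classical fact that the Jacobian along a family of affine subspaces is polynomial, as in Euclidean needle decompositions (see Klartag, 2017).

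## 3 DESIGNS, SOURCE LAWS, AND DEPTH

A **design** consists of a set $S$ of $N$ atoms, views $X_1,\dots,X_v$ that jointly distinguish the atoms, and deterministic encoders $Z_i$ of the $X_i$. Fibers of $Z_i$ are coarse cells $C$, indexed by view. The fibers of $X_i$ inside $C$ are its fine cells $D$. Fibers of $Z=(Z_1,\dots,Z_v)$ are joint cells $J$. We assume that some joint cell has at least two atoms.

The law $\mu$ ranges over the open simplex $\mathcal P$ on $S$. For a finite label $Y$, put

$$\delta_\mu(Y)=\sum_i I_\mu(Y;X_i\mid Z_i),\qquad \Delta_\mu(Y)=I_\mu(Y;X\mid Z).$$

Let $\Gamma(\mu)$ be the least constant with $\Delta_\mu\le\Gamma(\mu)\delta_\mu$ for all finite tasks, or $\infty$ if there is none. Let $F_\mu(u)=\sup\{\Delta_\mu:\delta_\mu\le u\}$.

We recall the depth. Write $\mu(f)=\sum_x\mu_xf_x$, and let $\langle f\rangle_E$ be the $\mu$-mean of $f$ on $E$. A state $T$ is a nonempty union of joint cells. The map $A_T$ acts on $\mathbb R^T$ and has a row $\langle f\rangle_D-\langle f\rangle_C$ for each fine cell of each coarse cell $C\subseteq T$.

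The state is **exact** if every vector of $\ker A_T$ is constant on each joint cell in $T$. An exact state has an edge $T\to U$ when $U$ is the proper nonempty zero set of some $q\ge0$ in $\ker A_T$. The depth $d(\mu)$ is the length of a shortest path from $S$ to a nonexact state, or $\infty$ if no such path exists.

Theorem 1 of Anonymous (2026) gives the following classification. At depth zero, some task has $\delta_\mu=0<\Delta_\mu$. Otherwise, the largest $\alpha$ for which $\Delta_\mu\le K\delta_\mu^\alpha$ holds over all tasks is $1-2^{-d}$, read as $1$ at $d=\infty$. We use this result only to interpret depths as exponents.

Set $\Sigma_d=\{\mu\in\mathcal P:d(\mu)=d\}$. These sets have first-order descriptions and are therefore semialgebraic. Codimension is taken in $\mathcal P$.

## 4 CODIMENSION, ATTAINMENT, AND THE GENERIC RATE

**Theorem 1 (depth is at most codimension).** For every design and every integer $d\ge1$,

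$$\dim\Sigma_d\le N-1-d. \tag{1}$$

Thus, in any smooth model of codimension $c$, almost every law has depth at most $c$ or infinite depth.

Along a shortest failed chain, each child has a kernel vector that does not extend to its parent. The obstruction is a combination of parent rows that vanishes outside the child. Weighting these rows by the coarse means of the edge witness produces a normal vector to $\Sigma_d$. If no new normal vector arose at this edge, the weighting could be iterated, and polynomial interpolation would remove the obstruction. Appendix A gives the proof.

**Proposition 2 (attainment and minimal support).** Let $d\ge1$. Some two-view design has $\dim\Sigma_d=N-1-d$. The least $N$ for which any design has a law of depth $d$ is $2d+2$.

Appendix B gives both constructions and the support bound.

For a finite family $\mathcal F$ of nonzero subspaces of $\mathbb R^S$, define

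$$\rho(\mathcal F)=\min_\Pi\sum_{\mathcal B\in\Pi}\Big(\dim\sum_{W\in\mathcal B}W-1\Big), \tag{2}$$

where $\Pi$ ranges over partitions of $\mathcal F$. Let $W_C$ be the span of the fine-cell indicators of $C$. Take $\mathcal F=(W_C)_C$, and form $\mathcal F^+$ by adding the coordinate subspaces $\mathbb R^J$ of the joint cells.

**Theorem 3 (generic classification).** Every design falls into one of two cases, and the case is decidable in deterministic polynomial time.

| Test | Depth of almost every law | Behavior |
|---|---|---|
| $\rho(\mathcal F^+)>\rho(\mathcal F)$ | $0$ | $F_\mu(0)>0$ |
| $\rho(\mathcal F^+)=\rho(\mathcal F)$ | $\infty$ | $\Gamma(\mu)<\infty$ |

We call a design in the second case **generically exact**. Appendix C proves the theorem.

Anonymous (2026, Proposition 8) shows that exact depth cannot be estimated uniformly from samples. Theorem 3 gives an almost-everywhere counterpart. Apply the test to the support observed in $n$ samples. For almost every $\mu$, the answer is wrong with probability at most $N(1-\min_x\mu_x)^n$.

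## 5 THE EIGHT-ATOM DESIGN AT EVERY SOURCE LAW

The example of Anonymous (2026, Section 5) has the following coarse cells. Bars separate their fine cells.

| View | Coarse cells |
|---|---|
| 1 | $(a_1,a_2,e_1\mid z,e_2)$, $(b_1\mid b_2\mid c)$ |
| 2 | $(a_1,b_2\mid a_2,b_1)$, $(c\mid z)$, $(e_1\mid e_2)$ |

Put $h_1=\mu_{a_1}\mu_{b_1}-\mu_{a_2}\mu_{b_2}$ and $h_2=\mu_z\mu_{e_1}-(\mu_{a_1}+\mu_{a_2})\mu_{e_2}$. These two polynomials determine the depth.

| Condition | Depth | Codimension |
|---|---|---|
| $h_1h_2\ne0$ | $0$ | $0$ |
| $h_1=0$, $h_2<0$ | $\infty$ | $1$ |
| $h_1=0$, $h_2>0$; or $h_1\ne0$, $h_2=0$ | $1$ | $1$ |
| $h_1=h_2=0$ | $2$ | $2$ |

To check this, let $P_0=\{a_1,a_2\}$, $P_1=\{b_1,b_2,c,z\}$, and $P_2=\{e_1,e_2\}$. The state $P_0$ is nonexact, while $P_1$ and $P_2$ are exact and have no children. A root kernel vector has free constant values $y_1,y_2$ on $P_1,P_2$. The two remaining equations give

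$$f_{a_i}-y_1=\beta_i\gamma\,(y_1-y_2),\qquad i=1,2.$$

Here $\gamma>-1$ has the sign of $h_2$. The positive numbers $\beta_i$ have $\mu$-mean one on $P_0$ and are equal exactly when $h_1=0$. The root is therefore exact exactly when $h_1h_2=0$.

If $h_1=0$, its children are $P_0,P_2$ for $\gamma>0$ and $P_1,P_2$ for $\gamma<0$. If $h_2=0$, they are $P_0\cup P_1$ and $P_2$. The state $P_0\cup P_1$ is exact only when $h_1=0$, and its children are then $P_0,P_1$.

The curve studied in the earlier paper lies inside $\{h_1=0\}$. A typical perturbation of the masses destroys exact composition altogether.

## 6 RANDOM SOURCES AND THE LINEAR COEFFICIENT

We now draw the law at random. The task is chosen after the law is known.

**Theorem 4 (universal square-root tail).** Let the design be generically exact, and let $\mu$ have a bounded density on $\mathcal P$. There is a constant $K$, depending only on the design and the density bound, such that

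$$\mathbb E\,\Gamma(\mu)^{p/2}\le K(1-p)^{-(N-2)}\qquad(0<p<1). \tag{3}$$

For $t\ge3$ and $0<u\le1/3$,

$$\mathbb P\{\Gamma(\mu)>t\}\le K\,\frac{(\log t)^{N-2}}{\sqrt t},\qquad
\mathbb E\,F_\mu(u)\le K\sqrt u\,\big(\log(1/u)\big)^{N-2}. \tag{4}$$

No lower bound on the masses or the posteriors is assumed. Fixed views admit only finitely many encoder partitions. Hence (4) also holds when the encoders are selected after seeing $\mu$, provided they compose exactly at $\mu$.

The proof bounds $\Gamma$ by inverse powers of normalized determinants. We then reveal the local conditional probabilities one at a time. The laws consistent with the revealed values lie in a linear subspace, and their conditional density there is controlled by a polynomial of bounded degree. Each step costs one logarithm and leaves the exponent unchanged. Appendix D carries this out.

**Proposition 5 (sharpness of the tail).** Let $\mu$ be uniform on $\mathcal P$. Whenever $\Sigma_0$ has codimension one, there is $c>0$ such that, for large $t$ and small $u$,

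$$\mathbb P\{\Gamma(\mu)>t\}\ge c\,t^{-1/2},\qquad \mathbb E\,F_\mu(u)\ge c\sqrt u. \tag{5}$$

For every $m\ge1$, some generically exact two-view design on $4m+3$ atoms satisfies (5) with the additional factors $(\log t)^{m-1}$ and $(\log(1/u))^{m-1}$, respectively.

The logarithmic power in (4) must therefore grow linearly with $N$. In these designs, almost every source has a linear rate, yet the average rate has exponent $1/2$. Appendix E proves the proposition.

## 7 LIMITATIONS

Genericity refers to positive masses on a fixed support. Symmetry or independence assumptions can confine a model to an exceptional set, and Theorem 1 then bounds its typical finite depth by its codimension.

The constant in Theorem 4 is not optimized. We do not determine the exact average exponent when $\Sigma_0$ has codimension at least two. The construction on $2d+2$ atoms uses $d+1$ views, and the minimal support for two views is left open.

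## REFERENCES

E. Abakumov, O. Friedland, and Y. Yomdin. Product-profile anti-concentration for block-structured multi-affine polynomials. arXiv:2609.19473, 2026.

Anonymous. Sharp rates for information composition under source uncertainty. Author review draft, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563, 2005.

M. Dür, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming—a tour d'horizon. *Mathematics of Operations Research*, 42:77–94, 2017.

A. Frank and É. Tardos. Generalized polymatroids and submodular flows. *Mathematical Programming*, 42:489–563, 1988.

S. J. Gortler and D. P. Thurston. Characterizing the universal rigidity of generic frameworks. *Discrete & Computational Geometry*, 51:1017–1036, 2014.

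B. Klartag. Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society*, 249(1180), 2017.

L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pp. 45–86. Academic Press, 1977.

O. E. Raz and A. Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423, 2019.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28:446–476, 2006.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.

F. Wang and H. Wolkowicz. Singularity degree of non-facially exposed faces. arXiv:2211.00834, 2022.

## A PROOF OF THE CODIMENSION BOUND

### A.1 ROW SPACES AND SHORTEST CHAINS

Identify $\mathbb R^T$ with the functions on $S$ that vanish outside $T$. Put

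$$\mu^\perp=\{g:\mu(g)=0\},\qquad V_C=W_C\cap\mu^\perp,\qquad R_T=\sum_{C\subseteq T}V_C.$$

The equation $A_Tq=0$ says that

$$\mu(qw)=\langle q\rangle_C\,\mu(w)\qquad(C\subseteq T,\ w\in W_C). \tag{A1}$$

Equivalently, $\ker A_T$ is the orthogonal complement of $R_T$ in $\mathbb R^T$ for the inner product $\mu(fg)$.

**Lemma A.1 (shortest chains are obstructed).** If $S=T_0\to\dots\to T_d$ is a shortest path to a nonexact state, then

$$R_{T_{k+1}}\subsetneq R_{T_k}\cap\mathbb R^{T_{k+1}}\qquad(0\le k<d). \tag{A2}$$

*Proof.* The inclusion is immediate. The right side is the orthogonal complement in $\mathbb R^{T_{k+1}}$ of the restrictions of vectors in $\ker A_{T_k}$. Equality would therefore mean that every vector of $\ker A_{T_{k+1}}$ extends to a vector of $\ker A_{T_k}$.

For $k=d-1$, exactness of $T_{d-1}$ would then make $T_d$ exact. For $k<d-1$, let $q_k,q_{k+1}$ witness the next two edges, and let $\tilde q\in\ker A_{T_k}$ extend $q_{k+1}$. For large $M$, the vector $\tilde q+Mq_k$ is nonnegative and has zero set $T_{k+2}$. This gives an edge $T_k\to T_{k+2}$ and a shorter path. □

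### A.2 EACH OBSTRUCTION GIVES A NEW NORMAL DIRECTION

For a tuple $g=(g_C)_{C\subseteq T}$, write $\sigma g=\sum_Cg_C$. For states $U\subsetneq T$, define

$$H_{T,U}(\mu)=\Big\{g\in\prod_{C\subseteq T}W_C:\ \mu(g_C)=0\text{ for all }C,\quad \sigma g=0\text{ on }T\setminus U\Big\}.$$

This is the kernel of a matrix whose entries are affine in $\mu$. Its image under $\sigma$ is $R_T\cap\mathbb R^U$.

Let $\mathcal M\subseteq\mathcal P$ be a smooth submanifold and fix $\mu\in\mathcal M$. Define

$$\mathcal N=\{w\in\mu^\perp:\dot\mu(w)=0\text{ for every tangent vector }\dot\mu\text{ to }\mathcal M\text{ at }\mu\}.$$

Tangent vectors have total mass zero and $\mu$ has mass one. Hence $\dim\mathcal N=N-1-\dim\mathcal M$.

**Lemma A.2 (a new normal vector).** Suppose $\dim H_{T,U}$ is constant on $\mathcal M$ and $T\to U$ is an edge at $\mu$. If $R_T\cap\mathbb R^U\ne R_U$, then $\mathcal N\cap R_U\subsetneq\mathcal N\cap R_T$.

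*Proof.* Let $q$ witness the edge. Put $\lambda_C=\langle q\rangle_C$ and $\Lambda g=(\lambda_Cg_C)_C$. We first show that

$$\sigma\Lambda g\in\mathcal N\cap R_T\qquad\text{for all }g\in H_{T,U}(\mu). \tag{A3}$$

Membership in $R_T\subseteq\mu^\perp$ is clear. Take a smooth curve $\mu^s$ in $\mathcal M$ with $\mu^0=\mu$. Kernels of constant dimension vary continuously, so there are $g^s\in H_{T,U}(\mu^s)$ with $g^s\to g$. The functions $q$ and $\sigma g^s$ have disjoint supports. Using (A1) at the fixed law $\mu$, and then $\mu^s(g_C^s)=0$, we get

$$0=\mu(q\,\sigma g^s)=\sum_C\lambda_C\,\mu(g^s_C)=\sum_C\lambda_C\,(\mu-\mu^s)(g^s_C).$$

Divide by $s$ and let $s\to0$. This gives $\dot\mu(\sigma\Lambda g)=0$ and proves (A3).

Suppose now that $\mathcal N\cap R_T\subseteq R_U$. For $g\in H_{T,U}(\mu)$, equation (A3) gives $\sigma\Lambda g\in R_U\subseteq\mathbb R^U$. Thus $\Lambda g$ again belongs to $H_{T,U}(\mu)$. By induction, $\sigma\Lambda^jg\in R_U$ for every $j\ge1$.

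Choose a polynomial $\psi$ with $\psi(0)=0$ and $\psi(\lambda_C)=1$ whenever $\lambda_C\ne0$. Since $q\ge0$, we have $\lambda_C=0$ exactly when $C\subseteq U$. Therefore

$$\sigma g=\sigma\psi(\Lambda)g+\sum_{C\subseteq U}g_C\in R_U.$$

This holds for every $g\in H_{T,U}(\mu)$. It follows that $R_T\cap\mathbb R^U=R_U$, contrary to the hypothesis. □

### A.3 COUNTING NORMAL DIRECTIONS

Partition $\Sigma_d$ according to the values of $\dim H_{T,U}$ over the finitely many pairs of states. Each part is semialgebraic, hence a finite union of smooth semialgebraic submanifolds (Bochnak et al., 1998, Section 2.9).

Take one such manifold $\mathcal M$, a law on it, and a shortest failed chain at that law. Lemmas A.1 and A.2 give

$$\mathcal N\cap R_{T_0}\supsetneq\mathcal N\cap R_{T_1}\supsetneq\dots\supsetneq\mathcal N\cap R_{T_d}.$$

Thus $N-1-\dim\mathcal M=\dim\mathcal N\ge d$. This proves Theorem 1. □

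## B ATTAINMENT AND MINIMAL SUPPORT

### B.1 THE SUPPORT BOUND

Take a shortest failed chain of length $d\ge1$, with edge witnesses $q_k$. By (A2), some coarse cell $C\subseteq T_k$ with $C\not\subseteq T_{k+1}$ has a nonzero vector $g\in V_C$. Each of its fine cells satisfies $\langle q_k\rangle_D=\langle q_k\rangle_C>0$, so each meets $T_k\setminus T_{k+1}$. Hence $g\notin\mathbb R^{T_{k+1}}$, and

$$R_{T_{k+1}}\subsetneq R_{T_k}\cap\mathbb R^{T_{k+1}}\subsetneq R_{T_k}.$$

It follows that $\dim R_S\ge2d$. The root kernel contains the independent vectors $\mathbf 1$ and $q_0$. Therefore $N\ge2d+2$.

### B.2 A FAMILY WITH $d$ BALANCE EQUATIONS

Partition $S$ into blocks $P_0=\{a,a'\},P_1,\dots,P_d$, and put $U_k=P_0\cup\dots\cup P_k$. For $k\ge1$, choose distinct atoms $p_k,p_k'\in P_k$. Call a coarse cell fully split if its fine cells are singletons. Consider designs with these properties:

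1. The set $P_0$ is a joint cell, and every joint cell lies within a block.
2. Each $P_k$, $k\ge1$, is the union of a family of fully split coarse cells connected by overlaps.
3. For each $k\ge1$, a coarse cell $C_k$ has the two fine cells $E_k\cup\{p_k\}$ and $E_k'\cup\{p_k'\}$. Here $E_1=\{a\}$ and $E_1'=\{a'\}$. For $k\ge2$, the sets $E_k\subseteq U_{k-2}$ and $E'_k\subseteq P_{k-1}$ are nonempty.
4. Every other coarse cell has just one fine cell.

Impose

$$\mu(E_k)\,\mu_{p_k'}=\mu(E_k')\,\mu_{p_k},\qquad k=1,\dots,d. \tag{B1}$$

These homogeneous equations successively determine positive values of $\mu_{p_1'},\dots,\mu_{p_d'}$ from the other masses. After normalization, their solutions form a manifold of dimension $N-1-d$.

Under (B1), if $f$ is constant on $P_k$, the equation of $C_k$ reduces to $\langle f\rangle_{E_k}=\langle f\rangle_{E_k'}$. The state $U_k$ retains $C_j$ exactly when $j\le k$. Induction gives

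$$\ker A_{U_k}=\operatorname{span}\{\mathbf 1_{U_{k-1}},\mathbf 1_{P_k}\},\qquad 1\le k\le d.$$

Thus $U_k$ is exact, with children $U_{k-1}$ and $P_k$. Each such $P_k$ has only constant kernel vectors, so it is exact and has no children. The state $U_0$ has no nonzero row and is nonexact. Every solution of (B1) therefore has depth $d$, and equality holds in (1).

### B.3 TWO REALIZATIONS

For $2d+2$ atoms, take $P_k=\{p_k,p_k'\}$. For $k\ge2$, set $E_k=P_0$ and $E_k'=\{p_{k-1}\}$. One view has the blocks as coarse cells, all fully split except $P_0$, which is a single fine cell. Each $C_k$ has its own view, completed by singleton cells. For $d=1$, this uses two views.

For two views and $d\ge2$, we use the design of Anonymous (2026, Appendix C). Set

$$P_1=\{p_1,p_1',c,y_2,x_3,\dots,x_d\},\quad P_k=\{p_k,p_k',y_{k+1}\}\ \ (2\le k<d),\quad P_d=\{p_d,p_d'\}.$$

Take $E_2=P_0$, $E_k=\{x_k\}$ for $k\ge3$, and $E_k'=\{y_k\}$ for $k\ge2$. The first view has coarse cells $C_2,\dots,C_d$ and the fully split cell $\{p_1,p_1',c\}$. The second has $C_1$ and the fully split cells $P_1\setminus\{p_1,p_1'\},P_2,\dots,P_d$.

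In both designs, the views distinguish all atoms and properties 1–4 hold. This proves Proposition 2. □

## C THE GENERIC CLASSIFICATION

We use the following theorem of Lovász (1977), proved in full by Raz & Wigderson (2019, Sections 5–7). For a finite family $\mathcal F$ of nonzero real subspaces, and every $\mu$ outside a proper algebraic cone,

$$\dim\sum_{W\in\mathcal F}(W\cap\mu^\perp)=\rho(\mathcal F). \tag{C1}$$

For subspaces given by rational bases, $\rho(\mathcal F)$ is computable in deterministic polynomial time (Raz & Wigderson, 2019, Theorem 1.6).

By orthogonal complementation, the root is exact precisely when $\mathbb R^J\cap\mu^\perp\subseteq R_S$ for all $J$. Equivalently, the spans in (C1) for $\mathcal F$ and $\mathcal F^+$ have the same dimension. If $\rho(\mathcal F^+)>\rho(\mathcal F)$, almost every law is nonexact. Otherwise, almost every law is exact, and Theorem 1 excludes finite positive depth outside a null set. This proves Theorem 3. □

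The tail bound needs one further consequence of (C1).

**Lemma C.1 (a spanning family for each target).** Let the design be generically exact and let $|J|\ge2$. There are a subspace $W\supseteq\mathbb R^J$ of dimension $n\le N$ and fine/coarse pairs $D_j\subseteq C_j$, $1\le j\le n-1$, with indicators in $W$, such that

$$r_j=\mathbf 1_{D_j}-\frac{\mu(D_j)}{\mu(C_j)}\mathbf 1_{C_j},\qquad 1\le j\le n-1, \tag{C2}$$

form a basis of $W\cap\mu^\perp$ for almost every $\mu$.

*Proof.* Take a partition of $\mathcal F^+$ attaining (2), and a positive law satisfying (C1) for $\mathcal F$. For a part $\mathcal B$, let $W_{\mathcal B}$ be its span. Let $R_{\mathcal B}$ be the sum of the spaces $V_C$ with $W_C\in\mathcal B$. Then $R_{\mathcal B}\subseteq W_{\mathcal B}\cap\mu^\perp$, and

$$\dim\sum_{\mathcal B}R_{\mathcal B}=\rho(\mathcal F)=\rho(\mathcal F^+)=\sum_{\mathcal B}\dim(W_{\mathcal B}\cap\mu^\perp).$$

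Every inclusion is therefore an equality. Take $W=W_{\mathcal B}$ for the part containing $\mathbb R^J$. Vectors of the form (C2) span each $V_C$, so we can select a basis among them. A minor certifying their independence is a nonzero rational function of $\mu$. The same selection thus works almost everywhere. □

## D PROOF OF THE SQUARE-ROOT TAIL

### D.1 A DETERMINISTIC BOUND ON THE COEFFICIENT

For $f\ge0$, put $\nu_x=\mu_xf_x$ and

$$G_J(f)=\sum_{x\in J}\nu_x\log\frac{f_x}{\langle f\rangle_J},\qquad L(f)=\sum_C\sum_{D\subseteq C}\nu(D)\log\frac{\langle f\rangle_D}{\langle f\rangle_C}.$$

Terms of zero $\nu$-mass are zero. For $f_y(x)=P(Y=y\mid x)$, we have $\Delta_\mu=\sum_y\sum_JG_J(f_y)$ and $\delta_\mu=\sum_yL(f_y)$. Singleton joint cells contribute nothing.

Fix $J$ with $|J|\ge2$ and apply Lemma C.1. Put $w=\sum_j\mathbf 1_{C_j}$. Then $w,r_1,\dots,r_{n-1}$ form a basis of $W$. For $x\in J$, write

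$$\mathbf 1_x=\frac{\mu_x}{\mu(w)}\,w+\sum_j\kappa_{xj}r_j. \tag{D1}$$

Pinsker's inequality inside $C_j$ gives $\nu(r_j)^2\le\frac12\nu(C_j)L(f)$. Set $\lambda=\nu(w)/\mu(w)$. Applying $\nu$ to (D1) and using Cauchy–Schwarz yields

$$(\nu_x-\lambda\mu_x)^2\le\tfrac12\,\nu(w)L(f)\sum_j\kappa_{xj}^2.$$

If $\lambda=0$, then $f$ vanishes on $J$ and $G_J(f)=0$. Otherwise,

$$G_J(f)\le\sum_{x\in J}\Big[\nu_x\log\frac{\nu_x}{\lambda\mu_x}-\nu_x+\lambda\mu_x\Big]\le\sum_{x\in J}\frac{(\nu_x-\lambda\mu_x)^2}{\lambda\mu_x}.$$

The first inequality holds because $G_J(f)$ is the infimum of the middle expression over $\lambda>0$. The second uses $\log s\le s-1$. Summing over joint cells and labels gives, almost everywhere,

$$\Gamma(\mu)\le\frac12\sum_{J:\,|J|\ge2}\ \sum_{x\in J}\sum_j\kappa_{xj}^2\,\frac{\mu(w)}{\mu_x}, \tag{D2}$$

where $w$ and the coefficients depend on $J$.

### D.2 CONDITIONING ON LOCAL RATIOS

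Let $W$ be any Euclidean space of dimension $n$, and let $\xi$ be standard Gaussian in $W$. Fix vectors $a_j,b_j\in W$ with $b_j\ne0$. Define

$$\theta_j=\frac{a_j\cdot\xi}{b_j\cdot\xi},\qquad r_j=a_j-\theta_jb_j,\qquad \mathcal L_k=\{r_1,\dots,r_k\}^\perp.$$

The subspace $\mathcal L_k$ contains $\xi$ and depends only on $\theta=(\theta_1,\dots,\theta_k)$.

**Lemma D.1 (conditional anti-concentration).** Suppose $r_1,\dots,r_k$ are linearly independent almost surely. Let $z\in\mathcal L_k\setminus\{0\}$ be a measurable function of $\theta$. There is a constant $K_n$, depending only on $n$, such that

$$\mathbb E\Big[\Big(\frac{|z||\xi|}{|z\cdot\xi|}\Big)^p\ \Big|\ \theta\Big]\le\frac{K_n}{1-p}\qquad(0<p<1). \tag{D3}$$

*Proof.* The estimate holds for a uniform direction in any space of dimension at most $n$. Indeed, one coordinate of that direction has bounded density near zero, or equals $\pm1$ in dimension one. It suffices to bound the conditional density of $\xi/|\xi|$ on the unit sphere of $\mathcal L_k$. The case $k=0$ is immediate.

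Fix orthonormal coordinates. Some $k\times k$ minor $m(\theta)$ of the matrix with rows $r_j$ is nonzero for almost every $\xi$. Let $s\in\mathbb R^{n-k}$ collect the coordinates of $\xi$ outside that minor. Solving $r_j\cdot\xi=0$ gives

$$\xi=M(\theta)s,$$

where $M(\theta)$ has rational entries and its columns form a basis of $\mathcal L_k$.

The maps $\xi\mapsto(\theta,s)$ and $(\theta,s)\mapsto M(\theta)s$ are smooth and mutually inverse wherever $m(\theta)\ne0$ and all $b_j\cdot\xi\ne0$. On each side, these conditions define a nonempty Zariski-open set, which has full measure. The Jacobian determinant of the second map is

$$\det\big[(\partial_1M)s,\ \dots,\ (\partial_kM)s,\ M\big].$$

For fixed $\theta$, it is a homogeneous polynomial of degree $k$ in $s$. By change of variables, the conditional law of $\xi$ has density on $\mathcal L_k$ proportional to

$$|Q_\theta(\xi)|\,e^{-|\xi|^2/2},$$

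where $Q_\theta$ is almost surely a nonzero homogeneous polynomial of degree $k$.

In polar coordinates, the direction has density $|Q_\theta|/\int|Q_\theta|$ relative to uniform probability on the sphere. Identify $\mathcal L_k$ isometrically with $\mathbb R^{n-k}$. The supremum and $L^1$ norms on the sphere are equivalent for homogeneous polynomials of degree $k$. The density is therefore bounded in terms of $n$ alone. □

Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors. The empty list has volume one.

**Lemma D.2 (normalized determinants).** Fix $c_{k+1},\dots,c_n\in W$. Suppose the determinant in

$$\omega_k=\frac{|\det(r_1,\dots,r_k,c_{k+1},\dots,c_n)|}{\operatorname{vol}(r_1,\dots,r_k)}$$

is not identically zero as a function of $\xi$. Then $\mathbb E\,\omega_k^{-p}\le K(1-p)^{-k}$ for $0<p<1$, with $K$ independent of $p$.

*Proof.* We induct on $k$. For $k=0$, the quantity is a positive constant. For $k\ge1$, the determinant is a nonzero rational function, so it is nonzero almost surely. Let $\pi$ be orthogonal projection onto $\mathcal L_{k-1}$. Put $a=\pi a_k$, $b=\pi b_k$, and

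$$\phi(h)=\frac{\det(r_1,\dots,r_{k-1},h,c_{k+1},\dots,c_n)}{\operatorname{vol}(r_1,\dots,r_{k-1})},\qquad z=\phi(a_k)\,b-\phi(b_k)\,a.$$

All these objects depend only on $\theta_1,\dots,\theta_{k-1}$. We have $\omega_k=|\phi(r_k)|/|\pi r_k|$. Multiply the numerator and denominator by $|b_k\cdot\xi|$, and use $\xi\in\mathcal L_{k-1}$:

$$\omega_k=\frac{|z\cdot\xi|}{|(b\cdot\xi)a-(a\cdot\xi)b|}\ge\frac{|z\cdot\xi|}{\operatorname{vol}(a,b)\,|\xi|}.$$

The inequality holds because $ab^\top-ba^\top$ has operator norm $\operatorname{vol}(a,b)$. In particular, $z\ne0$ and $\operatorname{vol}(a,b)>0$ almost surely.

At least one of the determinants defining $\phi(a_k)$ and $\phi(b_k)$ is not identically zero. Let $c_k\in\{a_k,b_k\}$ be a corresponding vector. In either case,

$$|\phi(c_k)|\operatorname{vol}(a,b)=\operatorname{vol}(\pi c_k,z)\le|c_k||z|.$$

Consequently,

$$\omega_k\ge\frac{|\phi(c_k)|}{|c_k|}\cdot\frac{|z\cdot\xi|}{|z||\xi|}.$$

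Condition on $\theta_1,\dots,\theta_{k-1}$ and apply Lemma D.1 to the last factor. The remaining quantity $|\phi(c_k)|$ has the form $\omega_{k-1}$, so the induction hypothesis finishes the proof. □

### D.3 MOMENTS OF THE COEFFICIENT

Fix a term of (D2), and reorder the pairs so that $j=n-1$. Give $W$ the standard Euclidean structure inherited from $\mathbb R^S$. Let $\xi$ be the orthogonal projection of the vector $\mu$ onto $W$, so that $\mu(h)=h\cdot\xi$ for $h\in W$. The rows (C2) have the form used in D.2, with $a_i=\mathbf 1_{D_i}$ and $b_i=\mathbf 1_{C_i}$.

Let $\pi$ project onto the plane $\mathcal L_{n-2}$. Its signed area form gives

$$[g,h]=\frac{\det(r_1,\dots,r_{n-2},g,h)}{\operatorname{vol}(r_1,\dots,r_{n-2})},$$

which depends only on $\pi g$ and $\pi h$. Drop the index $n-1$ from $a,b,r,C$. Equation (D1) gives $[w,\mathbf 1_x]=\kappa_{xj}[w,r]$. Pairing the planar identity

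$$[a,b]\,\pi w+[b,w]\,\pi a+[w,a]\,\pi b=0$$

with $\xi$ gives $\mu(C)[w,r]=-[a,b]\,\mu(w)$.

Put $\omega=|[a,b]|$ and $z=\pi\mathbf 1_x$. Since $[w,r]\ne0$ almost everywhere, so is $\omega$. Also $|z|\le1$ and $z\cdot\xi=\mu_x$. We obtain

$$|\kappa_{xj}|\le\frac{|w||z|\,\mu(C)}{\omega\,\mu(w)}.$$

Using $\mu(C)\le\mu(w)$ and $\mu(C)\le\sqrt N|\xi|$ gives

$$\kappa_{xj}^2\frac{\mu(w)}{\mu_x}\le\sqrt N\,|w|^2\,\Xi(\xi),\qquad \Xi(\xi)=\omega^{-2}\,\frac{|z||\xi|}{|z\cdot\xi|}. \tag{D4}$$

The function $\Xi$ is defined almost everywhere on $W$ and is invariant under scaling. Radial projection from the closed simplex onto its image in the unit sphere is bi-Lipschitz. Thus the direction of $\mu$ has bounded density relative to that of a standard Gaussian in $\mathbb R^S$. At the cost of a constant factor, we may take $\xi$ to be standard Gaussian in $W$.

Both $\omega$ and $z$ depend only on $\theta_1,\dots,\theta_{n-2}$. Apply Lemma D.1 with exponent $p/2<1/2$, and then Lemma D.2:

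$$\mathbb E\,\Xi^{p/2}\le2K_n\,\mathbb E\,\omega^{-p}\le K(1-p)^{-(n-2)}.$$

Equations (D2) and (D4), with subadditivity of $s\mapsto s^{p/2}$, prove (3).

Markov's inequality with $p=1-1/\log t$ gives the first part of (4). For the second, use

$$F_\mu(u)\le\min\{\Gamma(\mu)u,\log N\}\le K\big(\Gamma(\mu)u\big)^{p/2}$$

and take $p=1-1/\log(1/u)$. This proves Theorem 4. □

## E MATCHING LOWER BOUNDS

For $|f|\le1$, consider the binary task with posterior $1/2+f/4$. On $[1/4,3/4]$, Bernoulli relative entropy is comparable to squared distance. Hence, uniformly on compact subsets of $\mathcal P$,

$$\delta_\mu\le K|A_Sf|^2,\qquad \Delta_\mu\ge c\,(f_x-f_y)^2\quad\text{for $x,y$ in one joint cell}. \tag{E1}$$

Suppose that, on an event inside such a compact set, we can choose $f$ with $|A_Sf|=O(\varepsilon)$ and $|f_x-f_y|$ bounded below. Then $\Gamma(\mu)\ge c'\varepsilon^{-2}$ and $F_\mu(K'\varepsilon^2)\ge c'$ on that event. We bound its probability below, and take $\varepsilon$ to be a small multiple of $t^{-1/2}$ or $\sqrt u$.

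### E.1 A HYPERSURFACE OF NONEXACT LAWS

If $\Sigma_0$ has codimension one, it contains a smooth hypersurface on which $\dim\ker A_S$ is constant. On a small compact piece of it, choose kernel vectors $f^\mu$ continuously. We can arrange that $|f^\mu|\le1$ and that $|f^\mu_x-f^\mu_y|$ is bounded below for a fixed pair in one joint cell.

At a law within distance $\varepsilon$ of $\mu$, the same vector has local contrasts $O(\varepsilon)$. The $\varepsilon$-neighborhood of the piece has volume at least $c\varepsilon$. This proves (5).

### E.2 A TWO-VIEW DESIGN WITH LOGARITHMIC FACTORS

Form blocks $P_0,\dots,P_m$ from $4m+3$ atoms. Put $x,y\in P_0$ and $z\in P_m$. For $1\le k\le m$, put $e_k\in P_0$, $e_k'\in P_{k-1}$, and $p_k,p_k'\in P_k$.

The first view has the blocks as coarse cells. Its fine cells are singletons, except for $\{x,y\}$. The second view has the cells $(x\mid y,z)$ and $C_k=(e_k,p_k\mid e_k',p_k')$. The views distinguish all atoms, and $\{x,y\}$ is a joint cell. Define

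$$\alpha_k=\frac{\mu_{e_k}}{\mu_{e_k}+\mu_{p_k}},\qquad \alpha_k'=\frac{\mu_{e_k'}}{\mu_{e_k'}+\mu_{p_k'}},\qquad s_k=1-\frac{\alpha_k}{\alpha_k'}.$$

The first-view equations say that all fine means in $P_k$ have a common value $\lambda_k$. Subtract a constant so that $\lambda_0=0$. The difference of the two fine means in $C_k$ is then

$$\alpha_k'(s_k\lambda_k-\lambda_{k-1}). \tag{E2}$$

The equation of $(x\mid y,z)$, together with $\langle f\rangle_{\{x,y\}}=0$, is equivalent to

$$f_x=\frac{\mu_z\lambda_m}{\mu_x+\mu_y+\mu_z},\qquad f_y=-\frac{\mu_x}{\mu_y}f_x. \tag{E3}$$

If every $s_k$ is nonzero, vanishing of (E2) forces every $\lambda_k$ to vanish. The root kernel then consists of constants, so the design is generically exact.

Now work near the uniform law, where all $s_k$ vanish. Set $\lambda_0=0$ and $\lambda_k=s_{k+1}\cdots s_m$ for $1\le k\le m$, so that $\lambda_m=1$. Define $f_x,f_y$ by (E3), and give every other atom the value of its block. In a small neighborhood, $|f|\le1$ and $f_x-f_y\ge1/2$. All local contrasts vanish except in $C_1$, where (E2) equals $\alpha_1's_1\cdots s_m$.

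The functions $s_k$ are scale invariant, have nonzero differentials, and involve disjoint sets of masses. They therefore belong to a local coordinate system on $\mathcal P$. In a fixed coordinate cube about the uniform law, the set $\{|s_1\cdots s_m|\le\varepsilon\}$ has volume of order $\varepsilon(\log(1/\varepsilon))^{m-1}$. Applying (E1) on this set proves Proposition 5. □
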